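\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\newcommand{\toP}{\stackrel{P}{\to}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}

\title{Why are sample principal component scores scaled and rotated population scores? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis (PCA) is routinely used to plot data with far more variables than observations. Hellton and Thoresen justified this practice by showing that, when the sample size is fixed and the leading eigenvalues grow linearly with the dimension, the sample scores converge to a scaled and rotated copy of the population scores. Their proof quotes a law of large numbers for mixing sequences and a continuity theorem for eigenvectors. In this paper we give a short proof that quotes neither. First, one variance bound controls the noise. Second, we expand the population scores in the basis of sample scores and observe that every limit of this expansion is a singular value decomposition, which is what the theorem asserts. No eigenvalue gap enters the argument, so it also covers the outcomes where the limit has tied or vanishing eigenvalues.
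\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes each observation by a few scores, and a plot of these scores is often the first view one gets of a high-dimensional data set. When the number of variables $p$ is much larger than the sample size $n$, the sample eigenvectors behind the plot can be far from the population eigenvectors \citep{jung2009,jung2012}. The plot is often informative all the same.

\citet[Theorem 1]{hellton2017} explained this for pervasive signals, whose eigenvalues are proportional to $p$. They showed that as $p\to\infty$ with $n$ fixed, the sample scores differ from the population scores only by scaling and rotation, common to all observations. Their proof, like the later ones we know of, finds the limit of an $n\times n$ dual covariance matrix, appeals to a perturbation result for its eigenvectors, and then converts these into eigenvectors of a smaller matrix.

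We go in the opposite direction and express the population scores in terms of the sample scores. The sample scores form an orthogonal basis, so this expansion is exact for every $p$, and its coefficient vectors become orthogonal as $p\to\infty$. Compactness of the sphere, and the fact that $\mathbb{R}^m$ holds at most $m$ non-zero orthogonal vectors, then finish the proof.

We begin with notation and an account of the earlier proofs. We then state the theorem and note what else the argument says about score plots. The complete proof, including the probabilistic estimate, is in Appendix \ref{app:proof}.

\section{Principal component analysis}
\subsection{Methods and notation}
Let $X$ be a $p\times n$ matrix, $p\geq n$, whose columns are independent and identically distributed with mean zero and covariance matrix $\Sigma$. Write $\lambda_1\geq\dots\geq\lambda_p$ for the eigenvalues of $\Sigma$ and $v_1,\dots,v_p$ for orthonormal eigenvectors. The standardized population scores are
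\[
z_j=(z_{1j},\dots,z_{nj})^T=X^Tv_j/\sqrt{\lambda_j}.
\]
Components with $\lambda_j=0$ vanish almost surely and are left out of all sums. Since $\sum_j v_jv_j^T=I_p$ and the observations are independent,
\begin{equation}\label{pop}
X^TX=\sum_{j=1}^p\lambda_jz_jz_j^T,\qquad \E z_jz_j^T=I_n.
\end{equation}

In the same way, let $\hat\lambda_1\geq\dots\geq\hat\lambda_p$ and $\hat v_1,\dots,\hat v_p$ be the eigenvalues and orthonormal eigenvectors of $\hat\Sigma=XX^T/n$. The standardized sample scores are $\hat z_j=X^T\hat v_j/\hat\lambda_j^{1/2}$. From $XX^T\hat v_j=n\hat\lambda_j\hat v_j$ we get
\begin{equation}\label{sample}
\hat z_j^T\hat z_k=n\delta_{jk},\qquad X\hat z_j=n\hat\lambda_j^{1/2}\hat v_j,\qquad j,k=1,\dots,n.
\end{equation}
If $X$ has rank $r<n$, we let $\hat z_{r+1},\dots,\hat z_n$ be orthogonal vectors of length $\sqrt n$ in its null space, so that \eqref{sample} always holds. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

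\subsection{Summary of earlier results}
The use of the $n\times n$ matrix $X^TX$ for fixed $n$ goes back at least to \citet{connor1986}, who recovered latent factors up to a linear transformation. For this, the noise should contribute a multiple of the identity matrix in the limit; see \citet[Theorem 4]{bai2003} and \citet{fortin2022}. \citet[Theorem 1]{jung2009} proved a law of large numbers of this kind under $\rho$-mixing and uniformly bounded fourth moments. \citet{jung2012} used it to find the limits of the sample eigenvalues and eigenvectors when the spiked eigenvalues are proportional to $p$.

For spikes growing faster than $p$, the scores were studied by \citet{shen2012}. The proof of \citet{hellton2017} for linear growth has three ingredients: the law of large numbers, quoted from \citet{jung2012}; the continuity of eigenvectors, quoted from \citet{acker1974}; and the correspondence between the eigenvectors of the limiting $n\times n$ signal matrix and those of its $m\times m$ dual, where $m$ is the number of spikes. The second ingredient requires the relevant limiting eigenvalues to be simple.

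Later, \citet{jung2018} and \citet{jung2017} obtained related limits for the unstandardized scores. The latter paper gives error rates for independent scores, starting from expansions of the sample eigenvalues and dual eigenvectors. Most recently, \citet{bernstein2026} found almost sure limits of the eigenvector error in factor models. They also pass twice to a dual matrix, and assume that the limiting signal eigenvalues are distinct and positive.

The tools used below are classical. Our first step is a condensed second-moment proof of the law of large numbers of \citet{jung2009}. Cross-moments between true and estimated factors, which are our expansion coefficients, are central in \citet{bai2003}. Passing to a convergent subsequence of orthogonal bases is the selection principle of matrix analysis \citep[Chapter 2]{horn2013}. Our contribution is to combine these so that the limit can be read off directly.

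\section{Asymptotic results for sample scores}
Let $m\leq n$ be fixed and let $p\to\infty$. The conditions are those of \citet{hellton2017}:
\begin{itemize}
\item[(C1)] There is a constant $K$ with $\E z_{ij}^4\leq K$ for all $i,j$, and $\rho(l)\to0$ as $l\to\infty$. Here $\rho(l)$ is the supremum, over $j$, of the absolute correlations between square-integrable functions of $(z_k)_{k\leq j}$ and of $(z_k)_{k\geq j+l}$.
\item[(C2)] As $p\to\infty$,
\[
\frac{\sum_{j>m}\lambda_j^2}{\bigl(\sum_{j>m}\lambda_j\bigr)^2}\to0,\qquad \frac1p\sum_{j>m}\lambda_j\to\tau^2<\infty.
\]
\end{itemize}
The original wording of (C1) is that the fourth moments are finite. This has to be understood uniformly, as in \citet{jung2009}, since the theorem is otherwise false (Appendix \ref{ex:moments}). As in the original, $z_1,\dots,z_m$ do not depend on $p$. The other scores may do so, provided that (C1) holds uniformly in $p$.

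For constants $\sigma_1\geq\dots\geq\sigma_m>0$, put
\[
\tilde Z=(\sigma_1z_1,\dots,\sigma_mz_m),\qquad \hat Z=(\hat z_1,\dots,\hat z_m),\qquad W=\tfrac1n\tilde Z^T\tilde Z.
\]
Let $d_1\geq\dots\geq d_m\geq0$ be the eigenvalues of $W$, and let $D=\diag(d_1,\dots,d_m)$. The possible eigenvector matrices of $W$ form the compact set
\[
\mathcal Q=\{Q\in\mathbb{R}^{m\times m}: Q^TQ=I_m,\ W=QDQ^T\}.
\]

\begin{theorem}\label{main}
Assume (C1), (C2) and $\lambda_j=\sigma_j^2p$ for $j=1,\dots,m$. Then
\begin{equation}\label{general}
\Delta_p=\min_{Q\in\mathcal Q}\bigl\|\hat ZD^{1/2}-\tilde ZQ\bigr\|\toP0.
\end{equation}
In particular, let $\hat V(W)\in\mathcal Q$ be any measurable choice of eigenvectors. On the event $d_1>\dots>d_m>0$, and with suitable signs for $\hat v_1,\dots,\hat v_m$,
\begin{equation}\label{original}
\begin{bmatrix}\hat z_{i1}\\ \vdots\\ \hat z_{im}\end{bmatrix}
\toP D^{-1/2}\,\hat V(W)^T
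\begin{bmatrix}\sigma_1z_{i1}\\ \vdots\\ \sigma_mz_{im}\end{bmatrix},
\qquad i=1,\dots,n.
\end{equation}
\end{theorem}

Equation \eqref{original} is the theorem of \citet{hellton2017}, with $D^{-1/2}$ as the scaling and $\hat V(W)^T$ as the rotation. Its right-hand side is defined, and unique up to signs, when $d_1>\dots>d_m>0$. This holds almost surely if $\tilde Z$ has a density, but it can fail for discrete scores even when the $\sigma_j$ are distinct (Appendix \ref{ex:ties}).

Equation \eqref{general} covers these remaining outcomes as well. If $W$ is non-singular with tied eigenvalues, it says that the difference between the two sides of \eqref{original} still tends to zero, once the eigenvectors of $W$ are allowed to depend on $p$. Appendix \ref{ex:ties} shows that a choice depending on $W$ alone is then not possible in general.

\section{Implications for visualization of sample scores}\label{sec:impl}
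The limit in Theorem \ref{main} is what PCA would return for the noise-free data $\tilde Z^T$, and it does not involve the noise level $\tau^2$. The eigenvalues and eigenvectors do involve it. For $\tau^2>0$ and $j\leq m$, the same proof gives
\begin{equation}\label{byproduct}
\frac{\hat\lambda_j}{p}\toP d_j+\frac{\tau^2}{n},\qquad
\sum_{k=1}^m(v_k^T\hat v_j)^2\toP\frac{d_j}{d_j+\tau^2/n}.
\end{equation}
These limits are due to \citet{jung2012}. They are by-products here, derived at the end of Appendix \ref{app:proof}, and play no part in proving the theorem. They show that the noise tilts the sample eigenvectors out of the signal space and stretches the axes of an unstandardized score plot, while the standardized plot is asymptotically unaffected by it.

\section{Discussion}
Beyond elementary linear algebra, the proof uses the inequalities of Cauchy--Schwarz and Chebyshev, the Bolzano--Weierstrass theorem, and the subsequence criterion for convergence in probability. It needs no perturbation bound or continuity theorem, for eigenvalues or for eigenvectors, and the limit of the dual matrix is never diagonalized. The scaling and the rotation appear together, as the lengths and the directions of the expansion coefficients. Ties and zeros therefore need no separate treatment, and the $\sigma_j$ need not be distinct.

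Like the original theorem, the result carries no rate of convergence. Rates under stronger assumptions are given by \citet{jung2017}.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{main}}\label{app:proof}

\begin{proof}
\emph{Step 1: The noise.} Put $a_j=\lambda_j/p$ and $t_p=\sum_{j>m}a_j$. By (C2), $t_p\to\tau^2$ and $\sum_{j>m}a_j^2\to0$. By \eqref{pop},
\begin{equation}\label{gram}
p^{-1}X^TX=\tilde Z\tilde Z^T+t_pI_n+R_p,\qquad R_p=\sum_{j>m}a_j(z_jz_j^T-I_n).
\end{equation}
The $(i,i')$ entry of $R_p$ is $\sum_{j>m}a_j\xi_j$, where $\xi_j=z_{ij}z_{i'j}-\delta_{ii'}$ is a function of $z_j$ with mean zero and variance at most $\E z_{ij}^2z_{i'j}^2\leq K$. Fix $L\geq1$. Then $|\E\xi_j\xi_k|$ is always at most $K$, and is at most $K\rho(L)$ when $|j-k|\geq L$. Using $a_ja_k\leq(a_j^2+a_k^2)/2$ for the pairs with $|j-k|<L$, we obtain
\[
\E\Bigl(\sum_{j>m}a_j\xi_j\Bigr)^2\leq 2LK\sum_{j>m}a_j^2+K\rho(L)\,t_p^2.
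\]
Let $p\to\infty$ and then $L\to\infty$. Chebyshev's inequality gives $R_p\toP0$.

\medskip
\emph{Step 2: The expansion.} By \eqref{sample}, the vectors $\hat z_j/\sqrt n$ are an orthonormal basis of $\mathbb{R}^n$, so
\begin{equation}\label{expansion}
\tilde Z=\sum_{j=1}^n\hat z_jb_j^T,\qquad b_j=\tfrac1n\tilde Z^T\hat z_j\in\mathbb{R}^m.
\end{equation}
Multiply \eqref{gram} by $\hat z_j^T/n$ on the left and by $\hat z_k/n$ on the right. By \eqref{sample} again,
\begin{equation}\label{key}
b_j^Tb_k=\Bigl(\frac{\hat\lambda_j}{p}-\frac{t_p}{n}\Bigr)\delta_{jk}-\frac{\hat z_j^TR_p\hat z_k}{n^2},\qquad j,k=1,\dots,n.
\end{equation}

\medskip
\emph{Step 3: The limit.} By Step 1, every sequence of dimensions has a subsequence along which $R_p\to0$ almost surely. To prove \eqref{general}, it is therefore enough to show, for a fixed outcome, that $\Delta_p\to0$ along any sequence on which $R_p\to0$.\footnote{The variable $\Delta_p$ is a Borel function of $(\tilde Z,\hat Z)$: each of its sublevel sets is the projection of a closed set of tuples $(\tilde Z,\hat Z,D,Q)$, and is thus a countable union of compact sets.} Suppose this fails. Since $\|\hat z_j\|=\sqrt n$, we can pass to a subsequence on which $\Delta_p$ stays bounded away from zero and each $\hat z_j$ has a limit $y_j$. Then each $b_j$ has a limit $c_j$.

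By \eqref{key}, the vectors $c_1,\dots,c_n$ are orthogonal, and $\|c_1\|\geq\dots\geq\|c_n\|$ because $\hat\lambda_1\geq\dots\geq\hat\lambda_n$. As they lie in $\mathbb{R}^m$, it follows that $c_j=0$ for $j>m$, and that $(c_1,\dots,c_m)=QC$ with $Q$ orthogonal and $C=\diag(\|c_1\|,\dots,\|c_m\|)$. With $Y=(y_1,\dots,y_m)$, the limit of \eqref{expansion} reads
\[
\tilde Z=YCQ^T,\qquad Y^TY=nI_m.
\]
Hence $W=QC^2Q^T$, so that $C=D^{1/2}$ and $Q\in\mathcal Q$. But then $\tilde ZQ=YD^{1/2}$ and
\[
\Delta_p\leq\|(\hat Z-Y)D^{1/2}\|\to0.
\]
This contradiction proves \eqref{general}.

If $d_1>\dots>d_m>0$, the elements of $\mathcal Q$ are the matrices $\hat V(W)S$ with $S=\diag(\pm1,\dots,\pm1)$. For an $S$ attaining the minimum in \eqref{general}, we have $\|\hat ZS-\tilde Z\hat V(W)D^{-1/2}\|\leq\Delta_p/\sqrt{d_m}$, and the $i$th row gives \eqref{original}.
\end{proof}

To obtain the additional limits \eqref{byproduct}, note that $C=D^{1/2}$ holds for every subsequential limit in Step 3. Thus $\|b_j\|^2\toP d_j$ for $j\leq m$, and the first limit follows from \eqref{key} with $k=j$. The second follows from the first, since $\tilde Z^T=p^{-1/2}(v_1,\dots,v_m)^TX$ and \eqref{sample} give $b_j=(\hat\lambda_j/p)^{1/2}(v_1,\dots,v_m)^T\hat v_j$.

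\section{Two examples on the reading of the theorem}
These examples are not used in the proof. They show that neither the uniform bound in (C1) nor the treatment of ties can simply be dropped. In both, $n=2$, the matrix $\Sigma$ is diagonal, $\lambda_j=1$ for $j>m$, and all the $z_{ij}$ are independent. The mixing condition and (C2) therefore hold. Note that $\hat z_1$ is a leading eigenvector of $G=X^TX/p$.

\subsection{Example 1: Finite but unbounded fourth moments}\label{ex:moments}
Let $m=1$ and $\sigma_1=1$. Let $z_{ij}$ take each of the values $\pm\sqrt j$ with probability $1/(2j)$, and be zero otherwise. Then $\E z_{ij}^4=j<\infty$ and $z_{i1}=\pm1$, so \eqref{original} would give $|\hat z_{11}|\toP1$ and $|\hat z_{21}|\toP1$. The eigenvector equation implies
\[
(G_{11}-G_{22})\,\hat z_{11}\hat z_{21}=G_{12}\,(\hat z_{11}^2-\hat z_{21}^2),
\]
and $\E G_{12}^2\leq2$, so we would have $G_{11}-G_{22}\toP0$.

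Now $G_{ii}=1+N_i$ with $N_i=p^{-1}\sum_{j=2}^pz_{ij}^2$. For an integer $1\leq k<p$, the probability that $z_{ij}=0$ for all $k<j\leq p$ is $\prod_{j=k+1}^p(1-1/j)=k/p$. Let $p$ be divisible by 8. Taking $k=p/2$ gives $P(N_1\geq1/2)\geq1/2$. Taking $k=p/8$, and applying Markov's inequality to the terms with $j\leq k$, gives $P(N_2\leq1/4)\geq1/16$. By independence, $P(G_{11}-G_{22}\geq1/4)\geq1/32$, so \eqref{original} fails.

\subsection{Example 2: Distinct signal strengths but tied eigenvalues}\label{ex:ties}
Let $m=2$, $\sigma_1=2$ and $\sigma_2=1$. Let $z_{i1}$ and $z_{i2}$ be uniform on $\{\pm c,\pm2c\}$, where $c^2=2/5$, and let the other scores be standard normal. All conditions of the theorem hold, and yet $W$ is singular on the event $z_1=z_2$, which has positive probability.

The event $z_1=(c,c)^T$, $z_2=(2c,-2c)^T$ also has positive probability. On it,
\[
W=4c^2I_2,\qquad G=8c^2I_2+\frac1p\sum_{j=3}^pz_jz_j^T.
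\]
Conditionally on this event, rotation invariance of the normal distribution shows that the line spanned by $\hat z_1$ is uniformly distributed for every $p\geq3$. If $\hat V(W)$ depends on $W$ alone, however, the right-hand side of \eqref{original} is constant on the event. Thus \eqref{original} fails there for every choice of signs, while \eqref{general} holds.

\end{document}
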